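# THE HAUSDORFF DIMENSION OF EXCEPTIONAL DELAYS IN VISCOSITY SCHEMES FOR NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a reflexive Banach space $E$ with a uniformly Gâteaux differentiable norm, $f$ a contraction on $C$, and $\{T(t):t\ge0\}$ a nonexpansive semigroup on $C$ with common fixed point set $F\ne\emptyset$. Assume that $F$ meets every nonempty bounded closed convex invariant set; this is automatic if $E$ is uniformly smooth or has a weakly sequentially continuous duality mapping. No asymptotic regularity is assumed. For arbitrary times $t_n\ge0$ and a delay $s>0$, consider
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(t_n+s)x_n,$$
where $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sup_{n\ge l}\alpha_n/\alpha_l<\infty$. We prove strong convergence to a point of $F$ for all $s$ outside a set of Hausdorff dimension at most $\min\{1,d^*\}$, where $d^*=\inf\{d>0:\sum\alpha_n^{1+d}<\infty\}$. For every such $\{\alpha_n\}$ the bound is attained. The proof rests on a nonlinear analogue of the large sieve, which also locates the exceptional times of the implicit scheme.

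**Key Words and Phrases:** Viscosity iterative scheme, nonexpansive semigroup, common fixed point, uniformly Gâteaux differentiable norm, large sieve, Hausdorff dimension.

**2020 Mathematics Subject Classification:** 47H20, 47H10, 47J26, 28A78.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$, and $f:C\to C$ is a contraction with constant $k\in(0,1)$. A *nonexpansive semigroup* on $C$ is a family $\{T(t):t\ge0\}$ of nonexpansive self-mappings of $C$ with $T(0)=I$, $T(s+t)=T(s)T(t)$, and continuous trajectories $t\mapsto T(t)x$. Its set of common fixed points is denoted by $F$.

In 1967, Browder [4] and Halpern [12] introduced the implicit and explicit anchored approximations of a fixed point. Moudafi [18] and Xu [28] replaced the anchor by a contraction. For a semigroup, the resulting schemes are
$$x_t=\lambda_tf(x_t)+(1-\lambda_t)T(t)x_t,\tag{1.1}$$
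$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(t_n)x_n,\tag{1.2}$$
where $\lambda_t,\alpha_n\in(0,1)$, $\lambda_t\to0$ as $t\to\infty$, and
$$\text{(C1)}\quad\alpha_n\to0,\qquad\qquad\text{(C2)}\quad\sum_n\alpha_n=\infty.$$

For general semigroups, convergence has been obtained by changing the mappings or by restricting the times. Shioji and Takahashi [22] and Chen and Song [7] used integral means, and Suzuki [25] averaged two mappings with incommensurable times. In 2003, Suzuki [24] treated the implicit scheme with times tending to $0$. Akiyama and Suzuki [1] later characterized the parameter sequences for which it always converges in Hilbert space; the times must be bounded. Saejung [21] treated the explicit scheme with times tending to $0$ under an additional equicontinuity assumption.

For times tending to infinity, the customary hypothesis is that the semigroup is uniformly asymptotically regular (u.a.r.); see [2, 8, 16, 23]. In 2010, Jung [13] proved under this hypothesis that (1.1) and (1.2) converge in every reflexive space with a weakly sequentially continuous duality mapping. The limit is the solution $q\in F$ of
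$$\langle q-f(q),J(q-p)\rangle\le0,\qquad p\in F,\tag{1.3}$$
where $J$ is the normalized duality mapping.

The u.a.r. hypothesis excludes every semigroup with a nonconstant periodic trajectory. Yet for the rotations of the plane, (1.1) stays away from $q$ only when $t$ is close to a period. This suggests a question: *without any regularity, how large can the set of bad times be?* For (1.2) we make the question precise by fixing arbitrary $t_n\ge0$ and adding one common delay $s>0$:
$$x_0(s)=x_0\in C,\qquad x_{n+1}(s)=\alpha_nf(x_n(s))+(1-\alpha_n)T(t_n+s)x_n(s).\tag{1.4}$$
Let $\mathcal E$ be the set of $s>0$ for which $x_n(s)$ does not converge strongly to $q$.

We work under hypothesis (H) of Section 2, which covers the spaces of [2, 8, 13, 23]. Besides (C1) and (C2), we require that the weights be comparable to a nonincreasing sequence:
$$\text{(M)}\quad\text{there is }\Lambda\ge1\text{ such that }\alpha_n\le\Lambda\alpha_l\text{ whenever }n\ge l.$$
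Our main result is
$$\dim_H\mathcal E\le\min\{1,d^*\},\qquad d^*=\inf\Big\{d>0:\sum_n\alpha_n^{1+d}<\infty\Big\}\in[0,\infty],$$
with equality for plane rotations and suitable $t_n\to\infty$. In particular, the weights $\alpha_n=(n+2)^{-\beta}$, $0<\beta\le1$, guarantee convergence for almost every delay exactly when $\beta>1/2$. For $\beta=1$ the exceptional set has dimension zero.

For the implicit scheme with weight at most $\lambda\le1/2$, we show under (H) that the times in any $[a,a+1]$, $a\ge1$, at which the error exceeds $\varepsilon$ can be covered by $A\log^m(1/\lambda)$ intervals of length $\lambda$. The constants $A$ and $m$ do not depend on $a$ or $\lambda$.

Both results come from one counting estimate, Theorem 3.2. For rotations, that estimate follows from the classical large sieve inequality [17]. Our proof uses no orthogonality, linearity or strict convexity. Statements valid for almost every time are familiar in the spectral theory of linear semigroups (see [14] for a recent one), but we know of no earlier covering or dimension estimate for these schemes.

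## 2. Preliminaries

The norm of $E$ is *uniformly Gâteaux differentiable* if, for each $y$, the limit $\lim_{b\to0}(\|x+by\|-\|x\|)/b$ exists uniformly for $\|x\|=1$. In that case $J$ is single-valued, and $x\mapsto\langle y,Jx\rangle$ is uniformly continuous on bounded sets for each $y$. A subset of $C$ is *invariant* if every $T(t)$ maps it into itself. Our standing hypothesis is:

**(H)** *$E$ is reflexive with a uniformly Gâteaux differentiable norm, $F\neq\emptyset$, and $F$ meets every nonempty bounded closed convex invariant subset of $C$.*

The last requirement follows from the others if $E$ is strictly convex: take the point of the invariant set nearest to some $p\in F$. By Bruck's common fixed point theorem [6], it also follows if all nonempty bounded closed convex subsets of $E$ have the fixed point property for nonexpansive mappings. Uniformly smooth spaces have this property [10]. (It has been announced for all reflexive spaces [19]; we do not use this.)

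Reflexive spaces with a weakly sequentially continuous duality mapping $J_\varphi$ also have the fixed point property [11]. Moreover, if $\|x_n\|=1$ and $b_n\to0$, then passing to weakly convergent subsequences gives $\langle y,J_\varphi(x_n+b_ny)-J_\varphi(x_n)\rangle\to0$. Since $J_\varphi(x)/\varphi(\|x\|)$ is the derivative of the norm, the norm is uniformly Gâteaux differentiable. So in the spaces of [13], hypothesis (H) says only that $F\ne\emptyset$.

We shall use two known results. The second is a case of the mass transference principle.

**Lemma 2.1** ([27]). *Let $\sigma_n\ge0$ satisfy $\sigma_{n+1}\le(1-a_n)\sigma_n+a_nb_n+\varepsilon_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$, $\limsup b_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $\sigma_n\to0$.*

**Lemma 2.2** ([3]). *Let $0<d<1$, $c_j\in\mathbb R$ and $0<r_j\to0$. If almost every real number lies in infinitely many of the intervals $[c_j-r_j^d,c_j+r_j^d]$, then $\limsup_j[c_j-r_j,c_j+r_j]$ has infinite $d$-dimensional Hausdorff measure in every nondegenerate interval.*

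If $S:C\to C$ is nonexpansive, $Sp=p$, and $x=\lambda f(x)+(1-\lambda)Sx$ with $\lambda\in(0,1)$, then pairing $x-p$ with $J(x-p)$ gives
$$(1-k)\|x-p\|^2\le\langle f(p)-p,J(x-p)\rangle.\tag{2.1}$$
The next proof combines Bruck's minimal retractions [5] with the standard minimization argument found in [26].

**Lemma 2.3.** *Under (H), inequality (1.3) has a unique solution $q\in F$. If $g:C\to\mathbb R$ is continuous and convex, and $g\circ T(t)\le g$ for all $t$, then*
$$g(q)\le g\big(q+b(f(q)-q)\big),\qquad0\le b\le1.$$

*Proof.* Let $\mathcal R$ consist of the nonexpansive mappings $C\to C$ which map each closed convex invariant set into itself. They fix $F$ pointwise. The set $\mathcal R$ contains every $T(t)$, is convex, is closed under composition, and is compact for pointwise weak convergence.

Write $S\preceq R$ if $\|Sx-Sy\|\le\|Rx-Ry\|$ for all $x,y$. The sets $\{S:S\preceq R\}$ are closed, so Zorn's lemma gives a minimal $R\in\mathcal R$. For $x\in C$, the set $\{SRx:S\in\mathcal R\}$ is weakly compact, convex and invariant. Hence it contains a point $p=SRx\in F$. Since $SR\preceq R$, minimality gives $\|Rx-Rp\|=\|SRx-SRp\|=0$. Thus $R(C)=F$.

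For $n\ge2$, let $z_n=\frac1nf(z_n)+(1-\frac1n)Rz_n$. By (2.1) this sequence is bounded, so $z_n-Rz_n\to0$. Fix a free ultrafilter $\mathcal U$ and put $\chi(x)=\lim_{\mathcal U}\|z_n-x\|^2$. By reflexivity, $\chi$ attains its minimum on $C$. Since $\chi\circ R\le\chi$, it does so at some $q\in F$. With $v=f(q)-q$ and $0<b\le1$,
$$0\le\chi(q+bv)-\chi(q)\le-2b\lim_{\mathcal U}\langle v,J(z_n-q-bv)\rangle.$$
Divide by $b$ and let $b\to0$. Then (2.1) shows that $z_n\to q$ along $\mathcal U$.

The sublevel sets of $g$ are closed, convex and invariant, so $g(Rz_n)\le g(z_n)$. The point $z_n$ lies between $Rz_n$ and $f(z_n)$, so convexity gives $g(z_n)\le g(z_n+b(f(z_n)-z_n))$. The asserted inequality follows in the limit. Taking $g=\|\cdot-p\|^2$ and differentiating at $b=0$ gives (1.3). Finally, adding (1.3) for two solutions $q,q'$ gives $(1-k)\|q-q'\|^2\le0$. $\square$

**Normalization.** Translate so that $q=0$, put $u=f(0)$, and multiply the norm by a constant so that $\|u\|\le1-k$. Then $f$ and all $T(t)$ map $B=\{x\in C:\|x\|\le1\}$ into itself. For $\delta>0$ and $x\in E$ put
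$$\Phi_\delta(x)=(\delta^2+\|x\|^2)^{1/2},\qquad G_\delta(x)=\frac{\langle u,Jx\rangle}{\Phi_\delta(x)}.$$
The function $\Phi_\delta$ is convex, is $1$-Lipschitz, and does not increase along trajectories. Its derivative in the direction $u$ is $G_\delta$. Hence $|G_\delta|\le1$ and
$$bG_\delta(x)\le\Phi_\delta(x+bu)-\Phi_\delta(x)\le bG_\delta(x+bu),\qquad b\in\mathbb R.\tag{2.2}$$
Let $\omega_\delta$ be the modulus of continuity of $G_\delta$ on $\{\|x\|\le3\}$. Then $\omega_\delta(r)\to0$ as $r\to0$.

**Lemma 2.4.** *Assume (H), and let $\delta>0$ and $\theta,\eta\in(0,1)$.*

(a) *There is $L_0>0$ such that $\frac1L\int_0^LG_\delta(T(r)y)\,dr\le\theta$ for all $y\in B$ and $L\ge L_0$.*

(b) *There are $r_0,\Gamma>0$ such that, for $y\in B$ and $0\le r\le r_0$,*
$$G_\delta(T(r)y)\ge G_\delta(y)-\eta-\Gamma\big(\Phi_\delta(y)-\Phi_\delta(T(r)y)\big).$$

(c) *There is $\gamma=\gamma(\theta)\in(0,\theta/2]$ such that, for all $x\in E$,*
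$$\|x+\gamma u\|+\|x-\gamma u\|\le2\max\{\|x\|,\theta\}+\theta\gamma.$$

*Proof.* (a) Suppose the inequality fails for some $y_n\in B$ and $L_n\to\infty$. The function
$$g(x)=\lim_{\mathcal U}\frac1{L_n}\int_0^{L_n}\Phi_\delta(T(r)y_n-x)\,dr$$
is convex and Lipschitz. It satisfies $g\circ T(t)\le g$, because $\|T(r+t)y_n-T(t)x\|\le\|T(r)y_n-x\|$. By (2.2), $g(bu)-g(0)\le-b(\theta-\omega_\delta(b))<0$ for small $b>0$. This contradicts Lemma 2.3.

(b) Choose $b\in(0,1]$ with $\omega_\delta(b)\le\eta/2$. Then choose $r_0$ with $\|T(r)(bu)-bu\|\le b\eta/2$ for $r\le r_0$. By (2.2),
$$\begin{aligned}\Phi_\delta(T(r)y)-bG_\delta(T(r)y)&\le\Phi_\delta(T(r)y-bu)\le\Phi_\delta(y-bu)+b\eta/2\\&\le\Phi_\delta(y)-bG_\delta(y)+b\eta.\end{aligned}$$
Take $\Gamma=1/b$.

(c) Choose $b_0\in(0,1]$ such that $\|e+bu\|+\|e-bu\|\le2+\theta b$ whenever $\|e\|=1$ and $0\le b\le b_0$. Put $\gamma=\theta b_0/2$. The assertion follows by homogeneity if $\|x\|\ge\theta/2$, and by the triangle inequality otherwise. $\square$

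## 3. Main results

We begin with the counting estimate, keeping the normalization of Section 2.

A *schedule* of length $K$ is a list $\pi=(\tau_j,w_j)_{j=1}^K$ with $\tau_j\ge0$ and $0\le w_j\le1$. For $s\in[1,2]$, an *$s$-orbit* of $\pi$ is a sequence with $y_0\in B$ and $y_j=T(\tau_j+s)y_{j-1}$. Put
$$V_\delta(\pi,s)=\sup\frac1K\sum_{j=1}^Kw_jG_\delta(y_j),\qquad Z_\delta^\kappa(\pi)=\{s\in[1,2]:V_\delta(\pi,s)>\kappa\},$$
where the supremum is over all $s$-orbits. The function $V_\delta(\pi,\cdot)$ is lower semicontinuous with values in $[0,1]$.

The *$p$-blocks* of $\pi$ are the $\lfloor K/p\rfloor$ schedules obtained by restricting $\pi$ to the index sets $\{ip+1,\dots,(i+1)p\}$. The next lemma says that two large values at distance about $1/p$ force a larger value on many $p$-blocks. It is essential that the gain $\eta$ does not depend on $\delta$.

**Lemma 3.1.** *Assume (H). Let $0<\theta\le1/5$, $\gamma=\gamma(\theta)$ and $\eta=\theta\gamma/15$. For each $\delta>0$ there are $\delta',h_0>0$ and $c\in(0,1]$ with the following property. Let $5\theta\le\kappa\le1$, let $\pi$ have length $K$, and let $s'<s$ belong to $Z_\delta^{\kappa-\eta}(\pi)$. If $p$ is an integer with*
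$$1\le p\le cK,\qquad h_0/2<p(s-s')\le h_0,$$
*then $s\in Z_{\delta'}^\kappa(\pi')$ for more than $\eta\lfloor K/p\rfloor$ of the $p$-blocks $\pi'$ of $\pi$.*

*Proof.* Write $\Phi=\Phi_\delta$ and $G=G_\delta$, and take $L_0,r_0,\Gamma$ from Lemma 2.4. Choose $\rho\in(0,\eta]$ with $\omega_\delta(2\rho)\le\eta$, and put $\delta'=\eta\rho$. Next choose positive integers $M,N,n_0$ with
$$\omega_{\delta'}(2\rho/M)\le\eta,\qquad Nr_0/4\ge L_0,\qquad\theta n_0>N+1+A_0,$$
where $A_0=\gamma^{-1}\big(4+(2+\Gamma)(4N+6)/\rho\big)$. Put $h_0=r_0/(2M)$ and $c=1/(Mn_0)$.

Call a $p$-block $\pi'$ *bad* if $V_{\delta'}(\pi',s)>\kappa$, and suppose that at most $\eta\lfloor K/p\rfloor$ blocks are bad. We derive a contradiction in four steps.

**Step 1. Two orbits.** Put $h=s-s'$, $\ell=Mp$ and $n=\lfloor K/\ell\rfloor$. Then $n\ge n_0$ and $r_0/4<\ell h\le r_0/2$. Choose an $s$-orbit $(y_j)$ and an $s'$-orbit $(y_j')$ whose weighted averages exceed $\kappa-\eta$. Continue both beyond $K$ by setting $\tau_j=0$ for $j>K$.

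For $0\le i<n$, let $I_i=\{i\ell+1,\dots,(i+1)\ell\}$, and let $e_i$ be the proportion of bad blocks among the $M$ $p$-blocks in $I_i$. Put
$$g_i=\frac1\ell\sum_{j\in I_i}w_jG(y_j),\qquad g_i'=\frac1\ell\sum_{j\in I_i}w_jG(y_j'),$$
$$D_i=\Phi(y_{i\ell})-\Phi(y_{(i+2N+3)\ell})+\Phi(y'_{i\ell})-\Phi(y'_{(i+2N+3)\ell}).$$
Along an orbit, $\Phi$ decreases by at most $1$ in total. Summing over $0\le i<n$, we therefore have
$$\sum g_i,\ \sum g_i'\ge(\kappa-\eta)n-1,\qquad\sum e_i\le\eta(n+1),\qquad\sum D_i\le4N+6.\tag{3.1}$$

Fix $i$ and $r\in[0,\ell h]$, and define
$$z_j=T\big(r+(j-i\ell)h\big)y_j',\qquad i\ell\le j\le(i+N+1)\ell.$$
Then $z_j=T(\tau_j+s)z_{j-1}$, so $(z_j)$ obeys the same recursion as $(y_j)$. Each step of $(y_j')$ takes time at least $1\ge h$. Hence $z_j$ lies on the trajectory of $y_0'$ between $y_j'$ and $y'_{(i+2N+3)\ell}$. Consequently $D_i$ bounds $\Phi(y_j')-\Phi(z_j)$, and it bounds the total decrease of $\Phi$ along each of $(y_j)$ and $(z_j)$ in this range.

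For $j\in I_i$ we have $r+(j-i\ell)h\le r_0$. So Lemma 2.4(b) gives
$$\frac1\ell\sum_{j\in I_i}w_jG(z_j)\ge g_i'-\eta-\Gamma D_i.\tag{3.2}$$

**Step 2. A test sequence and an upper bound.** Put $a=\rho/\ell$, $X_{i\ell}=0$, and
$$X_j=\begin{cases}(1-aw_j)T(\tau_j+s)X_{j-1}+aw_ju,&j\in I_i,\\ T(\tau_j+s)X_{j-1},&j>(i+1)\ell.\end{cases}$$
Then $X_j\in B$ and $\|X_j\|\le\rho$. For $j\in I_i$ we have $\|X_j-aw_ju\|\le\|X_{j-1}\|$, so (2.2) yields
$$\Phi_{\delta'}(X_j)\le\Phi_{\delta'}(X_{j-1})+aw_jG_{\delta'}(X_j).$$
On each $p$-block $\pi'$ in $I_i$, the sequence $(X_j)$ stays within $2ap=2\rho/M$ of the $s$-orbit of $\pi'$ with the same starting point. Thus $\Phi_{\delta'}(X_j)$ increases over that block by at most $ap(V_{\delta'}(\pi',s)+\eta)$. Since $\Phi_{\delta'}(0)=\eta\rho$, we obtain
$$\|X_j\|\le\rho(\kappa+e_i+2\eta),\qquad j\ge(i+1)\ell.\tag{3.3}$$

**Step 3. A lower bound.** Let $(v_j)$ be either $(y_j)$ or $(z_j)$, and put $\psi_j(x)=\Phi(v_j)-\Phi(v_j-x)$. This function is $1$-Lipschitz and vanishes at $0$, so $\psi_j(x)\le\|x\|$. Nonexpansiveness gives
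$$\psi_j(T(\tau_j+s)x)\ge\psi_{j-1}(x)-\big(\Phi(v_{j-1})-\Phi(v_j)\big),\qquad x\in C.\tag{3.4}$$
By (2.2) and the choice of $\rho$,
$$\psi_j(x+bu)\ge\psi_j(x)+bG(v_j)-\eta|b|,\qquad\|x\|\le\rho,\ |b|\le\rho.\tag{3.5}$$
The factor $1-aw_j$ in the definition of $X_j$ moves a point by at most $a\rho\le a\eta$. So for $(i+1)\ell\le j\le(i+N+1)\ell$, repeated use of (3.4) and (3.5) gives
$$\psi_j(X_j)\ge a\sum_{j'\in I_i}w_{j'}G(v_{j'})-2\eta\rho-D_i.$$

Let $0\le b\le\rho$. Apply (3.5) once more at $X_j$, with $b$ for $(y_j)$ and with $-b$ for $(z_j)$. Adding the results and using (3.2), we get
$$\|X_j+bu\|+\|X_j-bu\|\ge\rho(g_i+g_i'-7\eta)-(2+\Gamma)D_i+b\big(G(y_j)-G(z_j)\big).\tag{3.6}$$
Put
$$\Delta_i=\gamma^{-1}\big(2\kappa-g_i-g_i'+2e_i+11\eta+(2+\Gamma)D_i/\rho\big).$$
With $b=0$, (3.3) and (3.6) show that $\Delta_i\ge0$. With $b=\gamma\rho$, Lemma 2.4(c) and (3.3) bound the left side of (3.6) by $2\rho(\kappa+e_i+2\eta)+\theta\gamma\rho$. Therefore
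$$G(y_j)\le G\big(T(r+(j-i\ell)h)y_j'\big)+\theta+\Delta_i\tag{3.7}$$
whenever $0\le r\le\ell h$ and $(i+1)\ell\le j\le(i+N+1)\ell$.

**Step 4. Averaging.** Let $N\le i'<n$ and $j\in I_{i'}$. Then (3.7) applies for $i=i'-N,\dots,i'-1$. As $i$ and $r$ vary, the times $r+(j-i\ell)h$ fill $N$ adjacent intervals of total length $N\ell h\ge L_0$. Averaging (3.7) and applying Lemma 2.4(a), we find
$$G(y_j)\le2\theta+\frac1N\sum_{i=i'-N}^{i'-1}\Delta_i.$$
The right side is nonnegative, so it also bounds $w_jG(y_j)$, and hence $g_{i'}$. For $i'<N$ we use $g_{i'}\le1$. Summation gives
$$\sum g_i\le N+2\theta n+\sum\Delta_i.$$
By (3.1), $\sum\Delta_i\le15\eta n/\gamma+A_0=\theta n+A_0$. Using (3.1) again,
$$(\kappa-\eta-3\theta)n\le N+1+A_0.$$
The left side is at least $\theta n_0$, contrary to the choice of $n_0$. $\square$

For $S\subset[1,2]$, let $\mathcal N_K(S)$ be the number of intervals $[i/K,(i+1)/K)$, $i\in\mathbb Z$, which meet $S$.

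**Theorem 3.2.** *Assume (H). For all $\delta,\kappa>0$ there are $A,m\ge0$ such that every schedule $\pi$ of every length $K$ satisfies*
$$\mathcal N_K\big(Z_\delta^\kappa(\pi)\big)\le A(\log_22K)^m.$$

*Proof.* Let $P(\kappa)$ be the assertion for a given $\kappa$ and all $\delta>0$. It is trivial for $\kappa=1$, and it persists when $\kappa$ increases. Fix $\theta$ and $\eta$ as in Lemma 3.1. We show that $P(\kappa)$ implies $P(\kappa-\eta)$ for $5\theta\le\kappa\le1$. Finitely many applications then give $P(5\theta)$, and $\theta$ is arbitrarily small.

Given $\delta$, take $\delta',h_0,c$ from Lemma 3.1, and let $A,m$ be supplied by $P(\kappa)$ for $\delta'$. For $p\le K$, let $W_p$ be the set of points which lie in $Z_{\delta'}^\kappa(\pi')$ for more than $\eta\lfloor K/p\rfloor$ of the $p$-blocks $\pi'$. Counting pairs consisting of a block and a grid interval, we get
$$\mathcal N_p(W_p)\le\eta^{-1}A(\log_22p)^m.$$

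Suppose that $S=Z_\delta^{\kappa-\eta}(\pi)$ is nonempty. Take a maximal subset $s_0<\dots<s_\nu$ of $S$ with gaps at least $h_0/(cK)$. By maximality, $\mathcal N_K(S)\le(2+2h_0/c)(\nu+1)$.

At most $1/h_0$ of the gaps exceed $h_0$. To every other gap assign the number $p\in\{1,2,4,\dots\}$ with $h_0/2<p(s_i-s_{i-1})\le h_0$. Then $p\le cK$, so $s_i\in W_p$ by Lemma 3.1. Right endpoints of gaps with the same $p$ are more than $h_0/(2p)$ apart. Hence an interval of length $1/p$ contains at most $1+2/h_0$ of them. There are at most $\log_22K$ values of $p$, so
$$\nu\le h_0^{-1}+(1+2/h_0)\,\eta^{-1}A(\log_22K)^{m+1}.$$
This proves $P(\kappa-\eta)$. $\square$

We first apply this estimate to the implicit scheme. Let $x_{\lambda,t}$ denote the unique solution of $x=\lambda f(x)+(1-\lambda)T(t)x$.

**Theorem 3.3.** *Assume (H), and let $q$ solve (1.3). For every $\varepsilon>0$ there are $A,m$ such that, for all $a\ge1$ and $0<\lambda\le1/2$, the set*
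$$\{t\in[a,a+1]:\|x_{\mu,t}-q\|>\varepsilon\text{ for some }\mu\in(0,\lambda]\}$$
*can be covered by at most $A\log^m(1/\lambda)$ intervals of length $\lambda$.*

*Proof.* We may use the normalization of Section 2. Put $2\kappa=(1-k)\varepsilon^2/\sqrt2$, and choose $r\in(0,1)$ with $\omega_1(2r)\le\kappa$. If $\lambda>r$, then $\lceil1/r\rceil$ intervals suffice. Otherwise put $K=\lfloor r/\lambda\rfloor$, and let $\pi$ be the schedule of length $K$ with $\tau_j=a-1$ and $w_j=1$.

Suppose that $x=x_{\mu,t}$ has norm greater than $\varepsilon$, where $\mu\le\lambda$ and $t\in[a,a+1]$. By (2.1), $x\in B$ and $G_1(x)>2\kappa$. Moreover $\|T(t)x-x\|\le2\lambda$, so $\|T(jt)x-x\|\le2r$ for $j\le K$. Hence $G_1(T(jt)x)>\kappa$ for these $j$, and so $t-a+1\in Z_1^\kappa(\pi)$. Since $r/(2\lambda)\le K\le1/\lambda$, Theorem 3.2 gives the result. $\square$

**Remark 3.4.** (1) For $T(t)z=e^{\mathrm it}z$ on $\mathbb C$ and $f\equiv1$, we have $q=0$ and $x_{\lambda,t}=\lambda/(1-(1-\lambda)e^{\mathrm it})$. This has modulus at least $1/2$ whenever $t$ is within $\lambda$ of $2\pi\mathbb Z$. So Theorem 3.3 is optimal up to the logarithmic factor.

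(2) Suppose the u.a.r. hypothesis is deleted from [13, Theorem 3.1]. Letting $\varepsilon$ decrease slowly in Theorem 3.3 shows that the net (1.1) still converges to $q$ as $t\to\infty$ outside a set whose measure in $[a,a+1]$ tends to $0$ as $a\to\infty$.

We now turn to the explicit scheme.

**Theorem 3.5.** *Assume (H), and let $q$ solve (1.3). Let $\{\alpha_n\}\subset(0,1)$ satisfy (C1), (C2) and (M), let $t_n\ge0$ be arbitrary, and define $x_n(s)$ by (1.4). Then:*

(i) *$\|x_n(s)-q\|\to0$ in measure on every bounded interval of delays;*

(ii) *the set $\mathcal E$ does not depend on $x_0$, and $\dim_H\mathcal E\le\min\{1,d^*\}$.*

*Proof.* **Step 1. Reductions.** Put $\beta_n=1-(1-k)\alpha_n$. The $n$th step of (1.4) is a $\beta_n$-Lipschitz mapping, and $\prod\beta_n=0$. Thus the effect of $x_0$ tends to zero uniformly in $s$.

Replacing $T(t)$ by $T(2^it)$ and $t_n$ by $2^{-i}t_n$, where $i\in\mathbb Z$, changes neither (H) nor $q$. It therefore suffices to consider $s\in[1,2]$. We normalize as in Section 2 and take $x_0=0$, so that $x_n=x_n(s)\in B$.

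Let $\Psi=\Phi_1-1$. It is an increasing convex function of the norm and vanishes only at $0$. Since $\|x_{n+1}-\alpha_nu\|\le\beta_n\|x_n\|$, (2.2) gives
$$\Psi(x_{n+1})\le\beta_n\Psi(x_n)+\alpha_nG_1(x_{n+1}).\tag{3.8}$$

**Step 2. Division into blocks.** The sequence $\alpha_n^*=\sup_{l\ge n}\alpha_l$ is nonincreasing, tends to $0$, and satisfies $\alpha_n\le\alpha_n^*\le\Lambda\alpha_n$. For $i\ge1$ put
$$P_i=\{n:2^{-i}<\alpha_n^*\le2^{1-i}\},\qquad K_i=\lceil2^i/i^2\rceil.$$
Each $P_i$ is a finite set of consecutive integers. Cut it into consecutive blocks of length $K_i$ and a remainder shorter than $K_i$. The sum of $\alpha_n$ over all remainders is at most $\sum_iK_i2^{1-i}<\infty$.

List all the blocks in order as $I_1,I_2,\dots$, and put $a_\nu=K_i2^{1-i}$ when $I_\nu\subset P_i$. Then
$$\frac{a_\nu}{2\Lambda}\le\sum_{n\in I_\nu}\alpha_n\le a_\nu,\qquad a_\nu\to0,\qquad\sum a_\nu=\infty.$$
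In particular, there is $c_0>0$ with $\prod_{n\in I_\nu}\beta_n\le1-c_0a_\nu$ for all $\nu$. To $I_\nu\subset P_i$ we attach the schedule
$$\pi_\nu=(t_n,w_n)_{n\in I_\nu},\qquad w_n=2^{i-1}\alpha_n\prod_{l\in I_\nu,\ l>n}\beta_l\in[0,1],$$
which does not depend on $s$.

Let $n_\nu=\min I_\nu$ and $\sigma_\nu(s)=\Psi(x_{n_\nu}(s))$. The points $x_{n+1}$, $n\in I_\nu$, stay within $2a_\nu$ of the $s$-orbit of $\pi_\nu$ starting at $x_{n_\nu}$. Iterating (3.8) therefore gives
$$\sigma_{\nu+1}(s)\le(1-c_0a_\nu)\sigma_\nu(s)+a_\nu\big(V_1(\pi_\nu,s)+\omega_1(2a_\nu)\big)+\varepsilon_\nu.\tag{3.9}$$
Here $\varepsilon_\nu$ is the sum of $\alpha_n$ over the indices between $I_\nu$ and $I_{\nu+1}$, so $\sum\varepsilon_\nu<\infty$. We also have
$$\Psi(x_n(s))\le\sigma_\nu(s)+a_\nu+\varepsilon_\nu,\qquad n_\nu\le n\le n_{\nu+1}.\tag{3.10}$$

**Step 3. Proof of (i).** For each $\kappa>0$ and $I_\nu\subset P_i$, Theorem 3.2 gives
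$$\int_1^2V_1(\pi_\nu,s)\,ds\le\kappa+A(\log_22K_i)^m/K_i.$$
Hence these integrals tend to $0$. Integrate (3.9) and apply Lemma 2.1. With (3.10) we obtain $\int_1^2\Psi(x_n(s))\,ds\to0$, which proves (i).

**Step 4. Proof of (ii).** If $V_1(\pi_\nu,s)\to0$, then $x_n(s)\to0$ by (3.9), (3.10) and Lemma 2.1. Thus
$$\mathcal E\cap[1,2]\subset\bigcup_{j\ge1}\limsup_{\nu\to\infty}Z_1^{1/j}(\pi_\nu).\tag{3.11}$$
We may assume $d^*<1$. Let $d^*<d<d'<1$. By the definition of $P_i$,
$$\sum_i|P_i|\,2^{-i(1+d)}\le\Lambda^{1+d}\sum_n\alpha_n^{1+d}<\infty.$$
Fix $j$. For $I_\nu\subset P_i$, Theorem 3.2 covers $Z_1^{1/j}(\pi_\nu)$ by at most $A(i+1)^m$ intervals of length $1/K_i$. There are at most $|P_i|/K_i$ such $\nu$. So the sum, over all $\nu$, of the $d'$th powers of the lengths of these intervals is at most
$$A\sum_i(i+1)^m|P_i|K_i^{-1-d'}\le A\sum_i(i+1)^{m+4}|P_i|\,2^{-i(1+d')}<\infty.$$
Each upper limit in (3.11) therefore has zero $d'$-dimensional Hausdorff measure. Letting $d'\downarrow d^*$ completes the proof. $\square$

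The dimension bound cannot be improved for any admissible sequence of weights.

**Theorem 3.6.** *Let $\{\alpha_n\}\subset(0,1)$ satisfy (C1), (C2) and (M). Let $E=C=\mathbb C$ be the Euclidean plane, $T(t)z=e^{\mathrm it}z$ and $f\equiv1$. There are times $t_n\to\infty$ for which $\dim_H\mathcal E=\min\{1,d^*\}$. If $\sum\alpha_n^2=\infty$, they can be chosen so that $\mathcal E=(0,\infty)$.*

*Proof.* Here (H) holds and $q=0$. Take $x_0=0$, so that $|x_n|\le1$. Divide the indices into consecutive blocks $I_1,I_2,\dots$ with $2\le\sum_{n\in I_j}\alpha_n\le3$. Put $r_j=1/(2|I_j|)$; then $r_j\to0$. By (M), $\alpha_n\le6\Lambda r_j$ for $n\in I_{j+1}$. Hence, for $d>0$,
$$\sum_n\alpha_n^{1+d}=\infty\quad\Longrightarrow\quad\sum_jr_j^d=\infty.\tag{3.12}$$

Given real numbers $c_j$, choose $t_n\ge n$ with $t_n+c_j\in2\pi\mathbb Z$ for $n\in I_j$. If $|s-c_j|\le r_j$, then
$$|x_{n+1}-1|\le(1-\alpha_n)|x_n-1|+r_j,\qquad n\in I_j.$$
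At the end of this block, the distance from the iterate to $1$ is at most $2e^{-2}+1/2<4/5$. Therefore
$$\mathcal E\supset(0,\infty)\cap\limsup_j\,[c_j-r_j,c_j+r_j].$$
If $\sum\alpha_n^2=\infty$, then by (3.12) we can choose the $c_j$ so that these intervals cover every real number infinitely often. This proves the last assertion.

Now put $d_0=\min\{1,d^*\}$. By Theorem 3.5 we need only the lower bound, and we may assume $d_0>0$. Take positive numbers $d_l$ increasing strictly to $d_0$. By (3.12), we can divide the indices $j$ into successive finite groups and choose the $c_j$ so that the intervals $[c_j-r_j^{d_l},c_j+r_j^{d_l}]$ of the $l$th group cover $[-l,l]$. For $0<d<d_0$, every real number then lies in infinitely many of the intervals $[c_j-r_j^d,c_j+r_j^d]$. Lemma 2.2 gives $\dim_H\mathcal E\ge d$. $\square$

**Corollary 3.7.** *Let $\alpha_n=(n+2)^{-\beta}$ with $0<\beta\le1$. The largest value of $\dim_H\mathcal E$, over all semigroups satisfying (H), all contractions and all times $t_n\ge0$, is $\min\{1,1/\beta-1\}$. The set $\mathcal E$ is always Lebesgue null if $\beta>1/2$, and it can be all of $(0,\infty)$ if $\beta\le1/2$.*

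**Remark 3.8.** (1) Theorem 3.5 complements [13, Theorem 3.3] and the explicit convergence theorems of [2, 8, 23]. Those results have no exceptional delays, but they require asymptotic regularity. Theorem 3.6 shows that exceptions are unavoidable without it. Unlike the schemes of [7, 22, 25], scheme (1.4) uses a single value of the semigroup at each step.

(2) Condition (M) cannot be omitted from Theorem 3.5(ii). In the setting of Theorem 3.6, take $t_n=2\pi n$, let $\alpha_n=1/j$ if $n=j!$ with $j\ge2$, and let $\alpha_n=2^{-n-1}$ otherwise. Then (C1) and (C2) hold and $d^*=0$. With $x_0=0$,
$$e^{-\mathrm iNs}x_{N+1}(s)=\sum_{n\le N}\Big(\alpha_n\prod_{n<l\le N}(1-\alpha_l)\Big)e^{-\mathrm ins}.$$
For every $j_0$, the total weight of the indices $n=j!$ with $j\ge j_0$ tends to $1$. So $\mathcal E$ contains every $s>0$ with $\cos(j!\,s)\ge1/2$ for all large $j$. These $s$ contain a Cantor set whose $j$th stage has branching of order $j$ and gaps at least of order $1/j!$. Such a set has dimension one [9, Example 4.6].

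(3) We do not know whether (M) is needed in Theorem 3.5(i), whether the logarithm in Theorem 3.2 can be removed, or whether $\mathcal E$ must be null in the borderline case where $d^*=1$ and $\sum\alpha_n^2<\infty$.

(4) Two ingredients of Lemma 3.1 have precedents. Bounding the growth of a nonexpansive iteration from below by almost norming functionals is in the spirit of Kohlberg and Neyman [15]. Comparison of averages at successive scales, as a substitute for orthogonality, appears for linear isometries of uniformly convex spaces in Oppenheim [20].

## References

[1] S. Akiyama, T. Suzuki, *Browder's convergence for one-parameter nonexpansive semigroups*, Canad. Math. Bull., **55**(2012), 15-25.

[2] A. Aleyner, S. Reich, *An explicit construction of sunny nonexpansive retractions in Banach spaces*, Fixed Point Theory Appl., **2005**(2005), 295-305.

[3] V. Beresnevich, S. Velani, *A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures*, Ann. of Math., **164**(2006), 971-992.

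[4] F.E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Ration. Mech. Anal., **24**(1967), 82-90.

[5] R.E. Bruck, *Properties of fixed-point sets of nonexpansive mappings in Banach spaces*, Trans. Amer. Math. Soc., **179**(1973), 251-262.

[6] R.E. Bruck, *A common fixed point theorem for a commuting family of nonexpansive mappings*, Pacific J. Math., **53**(1974), 59-71.

[7] R. Chen, Y. Song, *Convergence to common fixed point of nonexpansive semigroups*, J. Comput. Appl. Math., **200**(2007), 566-575.

[8] T. Domínguez Benavides, G. López Acedo, H.K. Xu, *Construction of sunny nonexpansive retractions in Banach spaces*, Bull. Austral. Math. Soc., **66**(2002), 9-16.

[9] K. Falconer, *Fractal Geometry*, 2nd ed., Wiley, Chichester, 2003.

[10] K. Goebel, W.A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge Univ. Press, Cambridge, 1990.

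[11] J.-P. Gossez, E. Lami Dozo, *Some geometric properties related to the fixed point theory for nonexpansive mappings*, Pacific J. Math., **40**(1972), 565-573.

[12] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[13] J.S. Jung, *Convergence of viscosity iterative schemes for nonexpansive semigroups*, Fixed Point Theory, **11**(2010), 289-300.

[14] D. Kmita, C. Lizama, *Spectral circles for strongly continuous semigroups on Banach spaces*, arXiv:2612.11054.

[15] E. Kohlberg, A. Neyman, *Asymptotic behavior of nonexpansive mappings in normed linear spaces*, Israel J. Math., **38**(1981), 269-275.

[16] G. López Acedo, T. Suzuki, *Browder's convergence for uniformly asymptotically regular nonexpansive semigroups in Hilbert spaces*, Fixed Point Theory Appl., **2010**(2010), Article ID 418030.

[17] H.L. Montgomery, *The analytic principle of the large sieve*, Bull. Amer. Math. Soc., **84**(1978), 547-567.

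[18] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46-55.

[19] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, 2026, github.com/openai/math.

[20] I. Oppenheim, *Banach property (T) for $\mathrm{SL}_n(\mathbb Z)$ and its applications*, Invent. Math., **234**(2023), 893-930.

[21] S. Saejung, *Strong convergence theorems for nonexpansive semigroups without Bochner integrals*, Fixed Point Theory Appl., **2008**(2008), Article ID 745010.

[22] N. Shioji, W. Takahashi, *Strong convergence theorems for asymptotically nonexpansive semigroups in Hilbert spaces*, Nonlinear Anal., **34**(1998), 87-99.

[23] Y. Song, S. Xu, *Strong convergence theorems for nonexpansive semigroup in Banach spaces*, J. Math. Anal. Appl., **338**(2008), 152-161.

[24] T. Suzuki, *On strong convergence to common fixed points of nonexpansive semigroups in Hilbert spaces*, Proc. Amer. Math. Soc., **131**(2003), 2133-2136.

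[25] T. Suzuki, *The set of common fixed points of a one-parameter continuous semigroup of mappings is $F(T(1))\cap F(T(\sqrt2))$*, Proc. Amer. Math. Soc., **134**(2006), 673-681.

[26] W. Takahashi, Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl., **104**(1984), 546-553.

[27] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.

[28] H.K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl., **298**(2004), 279-291.
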